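# Multidimensional scaling of Hebbian connections between two nearby retinas: an exponential lower bound for ocular dominance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Galtier, Faugeras and Bressloff proposed that ocular dominance columns appear when the recurrent weights of a Hebbian network are embedded in the plane by multidimensional scaling. We analyze this embedding when the weights encode the input geometry, taken to be two parallel unit squares, one per eye, at a small distance $h$ and sampled at random by $N$ neurons. First, we show that with high probability every global minimizer of the stress superimposes the two eyes. If distances are learned with error $\varepsilon$, a column in the central part of the map has radius $O(\varepsilon+\sqrt{\log N/N})$. Second, for exactly learned distances, no statistical test can detect a relation between eye and position in the central part until $N$ is exponentially large in $h^{-2}$. This is sharp: detection is asymptotically impossible if $h^2\log N\to0$ and succeeds if $h^2\log N\to\infty$. Finally, for fixed small $h$ and $\varepsilon=o(N^{-1/2})$, the ocular dominance pattern converges locally to critical Voronoi percolation.

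## 1 Introduction

In the primary visual cortex of many mammals, neurons driven by the same eye are grouped into columns [Hubel and Wiesel, 1977]. One family of models attributes these columns to Hebbian competition between feedforward connections [Miller et al., 1989]. Another regards a cortical map as a reduction of the stimulus space to two dimensions [Durbin and Mitchison, 1990]. For ocular dominance, the usual stimulus space is a pair of parallel sheets separated by a small gap. The elastic net turns these sheets into stripes [Goodhill and Willshaw, 1990], and interdigitated maps have also been studied as optima of explicit cost functions [Goodhill et al., 1996]. Wire length minimization gives either segregated or mixed arrangements, depending on the wiring rule [Chklovskii and Koulakov, 1999].

[Galtier et al., 2011] connected Hebbian learning with dimension reduction. They let the recurrent weights of a network converge, convert the weights into distances, and place the neurons in the plane by minimizing the stress, the least squares cost of multidimensional scaling. Their simulations show monocular clusters with fractal borders, which they interpret as columns. Their explanation is that neurons of the same eye are strongly connected, and that the embedding keeps strongly connected neurons together.

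In this paper, we ask how much segregation this mechanism produces when learning recovers the geometry of two nearby sheets. It produces almost none. With high probability, a macroscopic column in the central part of the map requires an error of comparable size in the learned distances. Without such errors, that part of the map is statistically indistinguishable from a random colouring unless $\log N$ is at least of order $h^{-2}$. These results concern a small gap and accurate learning. They do not cover the parameter values simulated by Galtier et al., as we explain in section 5.

Earlier theory of multidimensional scaling works at a coarser resolution. [Trosset and Priebe, 2024] study $L^p$ consistency of stress minimizers, and [Murray and Pickarski, 2024] give conditions under which continuum minimizers are deterministic maps. For classical (spectral) scaling there are perturbation bounds [Arias-Castro et al., 2020] and a continuum theory [Kroshnin et al., 2022]. Such results do not decide which neurons become neighbours. For this we need the joint law of all the positions, at scales below the spacing between neurons.

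Section 2 presents the model. In section 3 we construct a map that ignores the eyes and compare the minimizers with it. Section 4 contains the exponential lower bound, its converse and the percolation limit. Section 5 discusses the results, and the proofs are in the appendix.

## 2 Model

### 2.1 Network and binocular inputs

Let $\Omega=[-\frac12,\frac12]^2$ and $0<h\le1$. Neuron $i\in\{1,\dots,N\}$ has a retinal position $y_i\in\Omega$ and an eye $e_i\in\{-1,1\}$. The pairs $p_i=(y_i,e_i)$ are independent and uniform. The neuron is represented by the point $P_i=(y_i,he_i/2)\in\mathbb R^3$. With $r_{ij}=|y_i-y_j|$, the distances of the input geometry are

$$\Delta_{ij}=|P_i-P_j|=r_{ij}+(1-e_ie_j)\lambda(r_{ij}),\qquad \lambda(r)=\tfrac12\big(\sqrt{r^2+h^2}-r\big).\tag{1}$$

Given $M$ inputs $I^{(a)}\in\mathbb R^N$, the equilibria of the averaged Hebbian network of [Galtier et al., 2011] satisfy

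$$V^{(a)}=W\,S(V^{(a)})+I^{(a)},\qquad W=\frac1{\mu M}\sum_{a=1}^M S(V^{(a)})\,S(V^{(a)})^T.\tag{2}$$

Here $\mu$ is the synaptic decay rate, and $S$ applies the sigmoid $s(v)=1/(1+e^{-\gamma(v-1)})$ to each component. We use the inputs $I_i^{(a)}=\exp(-|P_i-\zeta_a|^2/\sigma^2)$, with centres $\zeta_a$ in the slab $\Omega\times[-h/2,h/2]$. Each input is a Gaussian bump in retinal position whose amplitude depends on the eye.

### 2.2 From the connectivity to a planar map

Following Galtier et al., we convert weights into distances by

$$\delta_{ij}^2=\frac2\beta\log\frac{W_{\max}}{W_{ij}}\quad(i\ne j),$$

where $W_{\max}$ is the largest entry of $W$. The constant $\beta=\gamma/\sigma^2$ only fixes the unit of length. We call $\varepsilon=\max_{i\ne j}|\delta_{ij}-\Delta_{ij}|$ the *learning error*. Throughout, $c$ and $C$ denote positive absolute constants.

**Proposition 2.1.** *Suppose every point of the slab is within $\eta$ of some centre $\zeta_a$. Then every solution of (2) has*
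$$\varepsilon^2\le C\Big(\eta^2+\frac1{\sigma^{2}}+\frac{\sigma^2\log(2M)}{\gamma}+\frac{\sigma^2N}{\mu}\Big).$$

*Proof.* See appendix 6.1. ∎

Broad inputs, a steep sigmoid and weak coupling therefore make the error as small as we wish. The same appendix shows that suitable inputs give $\varepsilon=0$ exactly.

An *optimal map* is a global minimizer $x\in(\mathbb R^2)^N$ of the stress

$$\mathcal E(x)=\frac1{N^2}\sum_{i\ne j}\big(|x_i-x_j|-\delta_{ij}\big)^2 .$$

The normalized cost called stress-1, used by Galtier et al., has the same minimizers up to dilation [Borg and Groenen, 2005]. When there are several minimizers, any measurable choice is allowed. From now on $\delta$ may be any symmetric nonnegative matrix.

## 3 Averaging over the two eyes

### 3.1 The averaged map

The average of (1) over either eye is $r+\lambda(r)$. We first solve the continuum stationarity equation for these averaged distances. For a map $X:\Omega\to\mathbb R^2$ and $y\neq y'$, write
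$$r=|y-y'|,\qquad t=|X(y)-X(y')|,\qquad n=\frac{X(y)-X(y')}{t}.$$

**Theorem 3.1.** *There is $h_0>0$ such that, for $h\le h_0$, some map $X=X_h$ with $\|X-\mathrm{id}\|_{C^1}\le Ch$ satisfies*
$$\int_\Omega\big(r+\lambda(r)-t\big)\,n\,dy'=0\quad\text{for all }y\in\Omega.\tag{3}$$
*Moreover, if $|y-\tilde y|\le a\le\frac12$, then*
$$|DX(y)-DX(\tilde y)|\le Ca\big(1+h\log(1/a)\big).\tag{4}$$

*Proof.* See appendix 6.2. ∎

### 3.2 Width of the columns

Put $z_i=X(y_i)$. These points are independent of the eyes. Since the stress is invariant under isometries, we always *align* an optimal map by an isometry minimizing $\sum_i|x_i-z_i|^2$. Let $Q=[-\frac14,\frac14]^2$ be the central window. In all the statements below, $h_0$ is a sufficiently small absolute constant.

**Theorem 3.2.** *Let $h\le h_0$. With probability at least $1-CN^{-3}$, for every matrix $\delta$, every aligned optimal map satisfies*
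$$\max_i|x_i-z_i|\le C\big(\varepsilon+h\sqrt{\log N/N}\big).$$

**Corollary 3.3.** *Under the same conditions and with the same probability bound, every disc $D\subset Q$ of radius $\ell$ satisfies*
$$\Big|\sum_{x_i\in D}e_i\Big|\le C\,\frac{\varepsilon+\sqrt{\log N/N}}{\ell}\;\#\{i:x_i\in D\}.$$

*Proof.* See appendix 6.4. ∎

A column of radius $\ell\gg\sqrt{\log N/N}$, with a fixed bias towards one eye, thus requires $\varepsilon$ to be at least of order $\ell$. The gap $h$ does not appear in this bound, so it does not set a column width.

The linear dependence on $\varepsilon$ cannot be improved. For $\ell\ge h$, cut $\Omega$ into strips of width $6\ell$. Compress the left-eye neurons of each strip into its left half and the others into its right half. The distances of this arrangement have error $O(\ell)$, and the arrangement is an optimal map for them.

## 4 Statistical structure of optimal maps

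### 4.1 An exponential lower bound

Corollary 3.3 leaves room for small clusters or subtler patterns. To treat all of them at once, let $\mathcal M$ be the collection of pairs $(x_i,e_i)$ with $x_i\in Q$. Let $\mathcal M'$ have the same positions, with the eyes redrawn by independent fair coins. Denote by $\mathcal D_N(h)$ the total variation distance between the laws of $\mathcal M$ and $\mathcal M'$. For any test between them, the two error probabilities sum to at least $1-\mathcal D_N(h)$.

**Theorem 4.1.** *Let $\varepsilon=0$ and $h\le h_0$, where $h$ may depend on $N$.*

*(a) We have $\mathcal D_N(h)\le C\big(h\sqrt{\log N}+N^{-1/2}\big)$.*

*(b) If $h^2\log N\to\infty$, then $\mathcal D_N(h)\to1$.*

*Proof.* See appendices 6.5 and 6.6. ∎

For $N$ above an absolute constant, $\mathcal D_N(h)\ge\frac12$ therefore forces
$$N\ge\exp(c/h^2),$$
and the exponent $h^{-2}$ is optimal.

For example, take $h=1/\log N$. A typical neuron then has of order $N/\log^2N$ partners of its own eye, each connected to it more strongly than any neuron of the other eye. Nevertheless $\mathcal D_N(h)\to0$.

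### 4.2 Links with percolation

Even when detection is possible, the effect disappears at the scale of neighbouring neurons.

**Theorem 4.2.** *Fix $h\le h_0$, and suppose that $\varepsilon$ is bounded by a deterministic sequence that is $o(N^{-1/2})$. Let $y$ be uniform in $\Omega$ and independent of the network. As $N\to\infty$, the marked point process*
$$\Big\{\Big(\sqrt{N/\det DX(y)}\,\big(x_i-X(y)\big),\ e_i\Big)\Big\}_{i\le N}$$
*converges in law, for the vague topology, to a Poisson process of unit intensity with independent fair signs.*

*Proof.* See appendix 6.7. ∎

Interpolate the map by giving each point of the plane the eye of its nearest neuron. The limit is Voronoi percolation with parameter $1/2$, which is critical [Bollobás and Riordan, 2006]. In this model, the probability that one colour crosses a rectangle of fixed aspect ratio stays bounded away from 0 and 1 at all large scales [Tassion, 2016]. A recent preprint announces Cardy's formula for these probabilities [OpenAI, 2026], although we do not use it.

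The interpolated map thus displays monocular clusters on many scales, even though the eyes of neighbouring neurons are asymptotically independent.

## 5 Discussion

We have followed the construction of [Galtier et al., 2011] in a regime where the network does learn the geometry of its inputs. The weights distinguish the two eyes strongly, yet the planar embedding superimposes them. The reason is that the stress weights all pairs equally. Each neuron is held in place by its many distant partners, and these constrain its retinal position almost independently of its eye.

Theorem 4.2 also shows that irregular clusters on many scales are not in themselves evidence of segregation. Redrawing the eyes at random is a natural control for simulated maps.

The results have three limitations. First, $h_0$ is not explicit. Second, the simulations of Galtier et al. use narrow inputs and a moderate gain. Spontaneous activity then makes $\delta_{ij}$ saturate at long range, so $\varepsilon$ is not small. We make no claim about their particular figure, or about their anisotropic orientation inputs. Third, numerical algorithms generally return stationary points. Our proofs apply to any aligned stationary point within a fixed small uniform distance of $(z_i)$, but they do not describe local minima far from it.

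## 6 Appendix

We take $N$ large and decrease $h_0$ finitely many times. We write $\langle a_{ij}\rangle_j=N^{-1}\sum_{j\ne i}a_{ij}$, $\|u\|_2^2=N^{-1}\sum_i|u_i|^2$ and $\|u\|_\infty=\max_i|u_i|$. The Frobenius norm $\|\cdot\|_F$ is not normalized. We often use Schur's test: a symmetric nonnegative matrix with row sums at most $a$ has operator norm at most $a$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

### 6.1 Proof of proposition 2.1

Equation (2) gives $0\le V_i^{(a)}-I_i^{(a)}\le N/\mu$. The function $\log s$ is $\gamma$-Lipschitz, and it is within $\log2$ of $\gamma(v-1)$ for $v\le1$. Hence
$$\beta^{-1}\log s(V_i^{(a)})=-|P_i-\zeta_a|^2+O\big(\sigma^{-2}+\beta^{-1}+\sigma^2N/\mu\big).$$
Also,
$$|P_i-\zeta|^2+|P_j-\zeta|^2=\tfrac12\Delta_{ij}^2+2\big|\zeta-\tfrac12(P_i+P_j)\big|^2.$$
An average of $M$ positive terms is within a factor $M$ of the largest one. So $\beta^{-1}\log(\mu W_{ij})$ equals $-\frac12\Delta_{ij}^2$ up to the stated error, including when $i=j$. Thus $|\delta_{ij}^2-\Delta_{ij}^2|$ obeys the stated bound, and $|\delta_{ij}-\Delta_{ij}|^2\le|\delta_{ij}^2-\Delta_{ij}^2|$. ∎

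To obtain $\varepsilon=0$, note that $e^{-\beta\Delta_{ij}^2/2}$ is proportional to $\int_{\mathbb R^3}e^{-\beta|P_i-\zeta|^2}e^{-\beta|P_j-\zeta|^2}d\zeta$. By Carathéodory's theorem, this matrix is proportional to a finite sum $\sum_aU^{(a)}(U^{(a)})^T$ with $U^{(a)}\in(0,1)^N$. Define $W$ by (2) with rates $U^{(a)}$, and take $I^{(a)}=S^{-1}(U^{(a)})-WU^{(a)}$.

### 6.2 Proof of theorem 3.1

We have $0\le\lambda\le h/2$, $|\lambda'|\le\min(1,h/r)$ and $|\lambda''|\le1/r$. Let $\mathcal B$ be the Banach space of $C^1$ maps commuting with the symmetries of the square. For $X\in\mathcal B$ near the identity, set
$$G_h(X)(y)=\int_\Omega(t-r-\lambda)\,n\,dy'.$$
The integrand is bounded, and its gradient in $y$ is continuous off the diagonal and $O(1/r)$. So $G_h(X)\in\mathcal B$, and we may differentiate under the integral. With $\nu=(y-y')/r$,
$$D_yG_h(X)=H(y)DX(y)-\int(1+\lambda')\,n\nu^Tdy',\qquad H(y)=\mathrm{Id}-\int\frac{r+\lambda}{t}(\mathrm{Id}-nn^T)\,dy'.\tag{5}$$

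Both $n$ and $r/t$ are smooth functions of $(X(y)-X(y'))/r$. This quotient depends linearly and boundedly on $X$, and it stays away from zero. Thus $G_h$ is smooth near the identity. Since $\int(\lambda+|\lambda'|+\lambda/r)\,dy'\le Ch$, the map $G_h-G_0$ and its derivative are $O(h)$.

We have $G_0(\mathrm{id})=0$ and
$$G_0'(\mathrm{id})u=A(y)u(y)-\int\nu\nu^Tu(y')\,dy',\qquad A(y)=\int\nu\nu^Tdy'.$$
The matrix $A$ is $C^1$ and satisfies $c\,\mathrm{Id}\preceq A\preceq\mathrm{Id}$. The integral operator is bounded from $C^0$ to $C^1$, hence compact on $\mathcal B$.

An element of the kernel satisfies $\iint(\nu\cdot(u(y)-u(y')))^2=0$. It is therefore an infinitesimal rigid motion, and the only such motion in $\mathcal B$ is zero. By the Fredholm alternative, $G_0'(\mathrm{id})$ is invertible. The contraction principle now gives a zero $X$ of $G_h$ with $\|X-\mathrm{id}\|_{C^1}\le Ch$.

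For this $X$ we have $H=A+O(h)$, and (5) gives $DX=H^{-1}\int(1+\lambda')n\nu^Tdy'$. Both integrands in (5) are $O(1+h/r)$, with gradients $O(1/r+h/r^2)$. Splitting the integrals at $r=2a$ proves (4). ∎

### 6.3 Estimates on a typical sample

Put $\tau=N^{-1/3}$ and $\kappa=N^{-1/2}\log N$, and define
$$t_{ij}=|z_i-z_j|,\quad n_{ij}=\frac{z_i-z_j}{t_{ij}},\quad B_{ij}=\Delta_{ij}-t_{ij},\quad f_i=\langle B_{ij}n_{ij}\rangle_j .$$
Then $|B_{ij}|\le Ch$. Given $p_i$, the terms of $f_i$ are independent, and they are centred by (3). Hence $\mathbb E\|f\|_2^2\le Ch^2/N$.

Let $\mathcal G$ be the event that the $y_i$ are distinct and the following hold.

- **(G1)** Every disc of radius $R$ contains at most $C(NR^2+\log N)$ of the $y_i$. Every disc of radius $N^{-0.55}$ contains at most 50.
- **(G2)** The empirical covariance of the $z_i$ is at least $\mathrm{Id}/20$.
- **(G3)** $\|f\|_\infty\le Ch\sqrt{\log N/N}$, and $|f_i-f_{i'}|\le\tau^2$ whenever $e_i=e_{i'}$ and $r_{ii'}\le\kappa$.

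We have $\mathbb P(\mathcal G^c)\le CN^{-3}$. The first part of (G1) follows from Chernoff's bound on a grid. Its second part fails with probability at most $N^{51}(CN^{-1.1})^{50}$. Hoeffding's inequality gives (G2) and the first part of (G3). For the last condition, fix $p_i$ and $p_{i'}$. The terms of $f_i-f_{i'}$ with $j\ne i,i'$ are centred and bounded by $C\min(1,\kappa/r_{ij})$, so their variance is $O(\kappa^2\log N)$. Bernstein's inequality gives failure probability $Ce^{-cN^{1/3}}$ per pair.

On $\mathcal G$, summing over dyadic annuli gives
$$\langle 1_{r_{ij}\le\tau}\rangle_j\le C\tau^2,\qquad \langle r_{ij}^{-1}1_{r_{ij}>N^{-1/2}}\rangle_j\le C,\qquad \langle r_{ij}^{-2}1_{r_{ij}>N^{-1/2}}\rangle_j\le C\log N.\tag{6}$$

For $u\in(\mathbb R^2)^N$, write $x=z+u$, $w_{ij}=u_i-u_j$ and $d_{ij}=|x_i-x_j|$. Let $\bar u$ be the mean of $u$, and let $\operatorname{rot}u=N^{-1}\sum_jz_j^\perp\cdot u_j$, where $\perp$ is rotation by a right angle. Define
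$$(\Pi u)_i=\bar u+(\operatorname{rot}u)\,z_i^\perp,\qquad(\mathcal Au)_i=\langle n_{ij}n_{ij}^Tw_{ij}\rangle_j+(\Pi u)_i .$$
An aligned configuration has $\Pi u=0$.

**Lemma 6.1.** *On $\mathcal G$, we have $A_i:=\langle n_{ij}n_{ij}^T\rangle_j\succeq c\,\mathrm{Id}$, and $\mathcal A^{-1}$ has norm at most $C$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.*

*Proof.* The first claim follows from $t_{ij}\le2$ and (G2). Let $Z,U$ be the $N\times2$ matrices with rows $z_i-\bar z$ and $u_i-\bar u$. Centring the rows and columns of the matrix $((z_i-z_j)\cdot w_{ij})$ gives $-(ZU^T+UZ^T)$ and does not increase its Frobenius norm. With $J=U^TZ$,
$$\|ZU^T+UZ^T\|_F^2=2\|ZU^T\|_F^2+2\operatorname{tr}J^2\ge\tfrac{N^2}{10}\|u-\bar u\|_2^2-(J_{12}-J_{21})^2 .$$
Since $|J_{12}-J_{21}|\le N(|\operatorname{rot}u|+|\bar u|)$, it follows that
$$\frac1N\sum_iu_i\cdot(\mathcal Au)_i=\frac1{2N^2}\sum_{i\ne j}(n_{ij}\cdot w_{ij})^2+|\bar u|^2+(\operatorname{rot}u)^2\ge c\|u\|_2^2 .$$
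This proves the bound in $\|\cdot\|_2$. The other bound follows from $(\mathcal Au)_i=A_iu_i+O(\|u\|_2)$. ∎

For $0\le\rho\le\tau^2$, let $n_\rho(a)=a/\max(|a|,\rho)$, with $n_0(0)=0$. Then
$$|n_\rho(a)-n_\rho(a')|\le\frac{2|a-a'|}{\max(|a|,\rho)}.\tag{7}$$
Define
$$F_{ij}=(d_{ij}-\Delta_{ij})\,n_\rho(x_i-x_j),\qquad\Phi^\rho_i(u)=\langle F_{ij}\rangle_j+(\Pi u)_i .$$

**Lemma 6.2.** *On $\mathcal G$, if $\|u\|_\infty\le b\le1$, then for $q\in\{2,\infty\}$,*
$$\|\Phi^\rho(u)-\mathcal Au+f\|_q\le C(h+b)(\tau^2+\|u\|_q).$$

*Proof.* Omitting indices, the contribution of a pair is
$$(d-\Delta)\big(n_\rho(x_i-x_j)-n\big)+(d-t-n\cdot w)\,n .$$
It is always $O(h+b)$. For $r>\tau$ it is $O((h+b)|w|/r)$, by (7) and $0\le d-t-n\cdot w\le|w|^2/(2t)$. Apply (6) and Schur's test. ∎

**Lemma 6.3.** *On $\mathcal G$, suppose $\|u\|_\infty\le\kappa$ and $\|\Phi^\rho(u)\|_\infty\le\varepsilon$. Put $H_{ij}=\mathrm{Id}-(\Delta_{ij}/t_{ij})(\mathrm{Id}-n_{ij}n_{ij}^T)$. Then*
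$$\langle1_{r_{ij}>\tau}H_{ij}w_{ij}\rangle_j+(\Pi u)_i=f_i+O(\varepsilon+\tau^2).\tag{8}$$
*Moreover, $|u_i-u_{i'}|\le C(\varepsilon+\tau^2)$ whenever $e_i=e_{i'}$ and $r_{ii'}\le\kappa$.*

*Proof.* For $r_{ij}>\tau/2$, Taylor's formula gives $F_{ij}=-B_{ij}n_{ij}+H_{ij}w_{ij}+O(\kappa^2/r_{ij}^2)$. By (6), the remainders average to $O(\kappa^2\log N)$, and the pairs with $r_{ij}\le\tau$ contribute $O(\tau^2)$ to $\langle F_{ij}\rangle_j$ and to $f_i$. This proves (8).

The same argument gives (8) for $i'$ with the sum still taken over $\{j:r_{ij}>\tau\}$. On that set, $|H_{ij}-H_{i'j}|\le C\kappa/r_{ij}^2$. Also $(\Pi u)_i-(\Pi u)_{i'}=O(\kappa^2)$. Subtracting the two equations and using (G3),
$$\langle1_{r_{ij}>\tau}H_{ij}\rangle_j\,(u_i-u_{i'})=O(\varepsilon+\tau^2).$$
The matrix on the left is $A_i+O(h+\tau^2)$, so its inverse is bounded. ∎

### 6.4 Proof of theorem 3.2 and corollary 3.3

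Work on $\mathcal G$, and let $x$ be an aligned optimal map. We use the majorization of [de Leeuw, 1977]. For any configuration $x'$ we have $|x_i'-x_j'|\ge n_0(x_i-x_j)\cdot(x_i'-x_j')$, with equality at $x'=x$. This gives a quadratic upper bound for $\mathcal E$ that is also minimized at $x$. Hence
$$\langle(d_{ij}-\delta_{ij})\,n_0(x_i-x_j)\rangle_j=0.$$
In particular $\|\Phi^0(u)\|_\infty\le\varepsilon$ and $|x_i-\bar x|\le2+\varepsilon$. The latter bound proves the theorem unless $\varepsilon$ is below a small constant, which we now assume.

Since $\mathcal E(x)\le\mathcal E(z)\le C(h+\varepsilon)^2$, the root mean square of $d_{ij}^2-t_{ij}^2$ is $O(h+\varepsilon)$. The centred Gram matrices of $x$ and $z$ therefore differ by $O(N(h+\varepsilon))$ in Frobenius norm. Lemma 5.4 of [Tu et al., 2016] states that, for $Y,Z\in\mathbb R^{N\times2}$,
$$\min_{O\in O(2)}\|Y-ZO\|_F^2\le\frac{\|YY^T-ZZ^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(Z)^2}.$$
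With (G2), this gives $\|u\|_2\le C(h+\varepsilon)$.

Next we use trilateration, as in [Arias-Castro et al., 2020]. Moving only $x_i$ to $z_i$ cannot lower the stress, so $\langle(d_{ij}-\delta_{ij})^2\rangle_j\le C(h+\varepsilon)^2$. Consequently
$$|x_i-z_j|^2-|z_i-z_j|^2=|x_i|^2-|z_i|^2-2u_i\cdot z_j$$
has root mean square $O(h+\varepsilon)$ over $j\ne i$. By (G2), its variance is at least $c|u_i|^2$. Thus $b=\|u\|_\infty$ is at most $C(h+\varepsilon)$. Lemmas 6.1 and 6.2 now give
$$b\le C(\varepsilon+\|f\|_\infty)+C(h+b)(\tau^2+b).$$
The terms containing $b$ on the right can be absorbed, and (G3) proves the theorem.

For the corollary, let $a=\varepsilon+\sqrt{\log N/N}$. We may assume that $\ell/a$ exceeds a large constant. Round the centre and radius of $D$ to multiples of $1/N$, obtaining a disc $D'$. The density of the $z_i$ is bounded above and below near $Q$. By Bernstein's inequality and a union bound, with probability $1-O(N^{-3})$ all these discs satisfy
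$$\#\{i:z_i\in D'\}\ge cN\ell^2,\qquad\Big|\sum_{z_i\in D'}e_i\Big|\le C\ell\sqrt{N\log N}.$$
The sets $\{i:x_i\in D\}$ and $\{i:z_i\in D'\}$ differ only where $z_i$ lies in an annulus of width $O(a)$. By (G1), this concerns $O(N\ell a)$ indices. The corollary follows. ∎

### 6.5 Proof of theorem 4.1(a)

We may assume that $h^2\log N$ is below a small constant. We will express the optimal map as a change of variables on $\Omega^N$ that nearly preserves volume.

Set $b=C_1h\sqrt{\log N/N}$ and $\rho=Kh/N$, where $C_1$ and $K$ are large absolute constants. We may assume $b\le\min(h,N^{-1/2}/10)$ and $\rho\le\min(h,\tau^2)$. In this subsection $y=(y_1,\dots,y_N)$, and $\mathcal G_e\subset\Omega^N$ is the section of $\mathcal G$ at a fixed vector of eyes $e$.

**Step 1: a regularized solution.** On $\mathcal G$, lemmas 6.1 and 6.2 show that the continuous map $u\mapsto u-\mathcal A^{-1}\Phi^\rho(u)$ sends $\{\|u\|_\infty\le b\}$ into itself. Brouwer's theorem gives a solution of $\Phi^\rho(u)=0$ in this set. The same lemmas give $\|u\|_2\le C(\|f\|_2+h\tau^2)$.

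Put $\omega_{ij}=h/\max(d_{ij},\rho)$. We claim that
$$\max_i\langle\omega_{ij}\rangle_j\le Ch+100/K.\tag{9}$$
By (6), the indices with $r_{ij}>\tau$ contribute $O(h)$. Those with $r_{ij}\le\tau$ and $d_{ij}\ge N^{-0.6}$ contribute $O(h\tau^2N^{0.6})=O(h)$.

Suppose $j,j'$ have the same eye and $d_{ij},d_{ij'}<N^{-0.6}$. Then $r_{jj'}\le\kappa$, so lemma 6.3 gives $|u_j-u_{j'}|\le C\tau^2$, and hence $r_{jj'}\le CN^{-0.6}$. By (G1), there are at most 50 such indices for each eye. Each contributes at most $1/K$, which proves (9).

**Step 2: Lipschitz dependence on the sample.** Take two such solutions $u,u'$, for $y,y'\in\mathcal G_e$. Put
$$\alpha_{ij}=|u_i-u_i'|+|u_j-u_j'|+|y_i-y_i'|+|y_j-y_j'|.$$
We claim that
$$F_{ij}-F_{ij}'=n_{ij}n_{ij}^T(w_{ij}-w_{ij}')+O(\omega_{ij}\alpha_{ij}),\tag{10}$$
where $n_{ij}$ and $\omega_{ij}$ refer to $(y,u)$, and the constant does not depend on $K$.

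Regard $R=d-\Delta$ as a function of $(y_i,y_j,w)$ for $|w|\le2h$. It is $C$-Lipschitz and $O(h)$. Its gradient in $w$ is $n+O(h/r)$, and its gradient in $(y_i,y_j)$ is $O(h/r)$. Change first $w$ and then $(y_i,y_j)$. For the second change, use the gradient bound if $\alpha\le r/2$, and use $|R|\le Ch$ otherwise. This gives
$$R-R'=n\cdot(w-w')+O(\alpha\min(1,h/r)).$$
By (7), $n_\rho(x_i-x_j)=n+O(\min(1,h/r))$. Also $\min(1,h/r)\le C\omega$, because $\max(d,\rho)\le C\max(r,h)$. Finally, (7) gives
$$|R'|\,|n_\rho(x_i-x_j)-n_\rho(x_i'-x_j')|\le C\omega\alpha.$$
These estimates prove (10).

The change in $\Pi$ contributes $O(h\|y-y'\|_2)$. By (9), (10), Schur's test and lemma 6.1,
$$\|u-u'\|_2\le C(h+1/K)\big(\|u-u'\|_2+\|y-y'\|_2\big).$$
Fix $K$ large. Then the solution is unique, and $y\mapsto u(y)$ is $\frac1{100}$-Lipschitz on $\mathcal G_e$. Step 1 gives
$$\mathbb E\Big[1_{\mathcal G}\sum_i|u_i|^2\Big]\le Ch^2.\tag{11}$$
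Extend $u$ to $\Omega^N$ by Kirszbraun's theorem, and project each component onto the disc of radius $b$. This does not increase the Lipschitz constant. If $\mathcal G_e$ is empty, take $u=0$.

**Step 3: comparison with the optimal map.** Let $i,j,k$ be distinct and fix the other variables. The maps $y_j\mapsto x_j-x_i$ and $(y_j,y_k)\mapsto(x_j-x_i,x_k-x_i)$ shrink distances by at most a factor 2. Therefore
$$x_j-x_i\ \text{ and }\ (x_j-x_i,\,x_k-x_i)\ \text{ have densities bounded by }16.\tag{12}$$
So all $d_{ij}$ exceed $\rho$, except with probability $CN^2\rho^2\le Ch^2$.

When this holds on $\mathcal G$, we have $\Phi^0(u)=0$. By appendix 6.4, the displacement $u^*$ of an aligned optimal map satisfies $\Phi^0(u^*)=0$ and $\|u^*\|_\infty\le b$. Estimate (10) remains valid with $\rho=0$, and it involves only the weights $\omega_{ij}$ of $u$. Taking $y'=y$ gives $u^*=u$.

**Step 4: the derivative.** At almost every $y\in\mathcal G_e$, the map $u$ is differentiable, $\mathcal G_e$ has density one, and no $d_{ij}$ equals $0$ or $\rho$. Differentiating the equation there gives $\partial_u\Phi^\rho\,Du=-\partial_y\Phi^\rho$. By (9) and the estimates behind (10), $\partial_u\Phi^\rho$ is a small perturbation of $\mathcal A$. Hence $\|Du\|_F\le C\|\partial_y\Phi^\rho\|_F$.

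The term $\Pi u$ contributes at most $C\sum_i|u_i|^2$ to the squared norm. The remaining off-diagonal blocks are $O(\omega_{ij}/N)$. By (12), their squares have expected sum $O(h^2\log(N/h))$.

The $i$th diagonal block is $\langle k_{ij}(w_{ij})\rangle_j$, where $k_{ij}(w)$ is the derivative of $F_{ij}$ in $y_i$ at fixed $w$. We split it into three parts.

*Near pairs.* If $r_{ij}\le N^{-1/2}$, then $d_{ij}\le3N^{-1/2}$ and $|k_{ij}(w_{ij})|\le C\omega_{ij}$. Expanding the square and using both parts of (12),
$$\mathbb E\,\langle\omega_{ij}1_{d_{ij}\le3N^{-1/2}}\rangle_j^2\le Ch^2\log(N/h)/N .$$

*Far pairs at $w=0$.* For $r_{ij}>N^{-1/2}$ the regularization is inactive. The unregularized kernel $k_{ij}(0)$ is $O(h/r_{ij})$. Its conditional mean given $p_i$ is zero, by differentiating (3). Removing the near pairs changes this mean by $O(hN^{-1/2})$. By conditional independence,
$$\mathbb E\,\big|\langle1_{r_{ij}>N^{-1/2}}k_{ij}(0)\rangle_j\big|^2\le Ch^2\log N/N .$$

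*Effect of $w$ on far pairs.* Here $|w_{ij}|\le r_{ij}/5$ and $F=a-\Delta a/|a|$, with $a=z_i-z_j+w$. Thus
$$|k_{ij}(w_{ij})-k_{ij}(0)|\le C|w_{ij}|\big(r_{ij}^{-1}+hr_{ij}^{-2}\big).$$
By (6) and Schur's test, the squares of these contributions sum over $i$ to at most $C(1+h\log N)^2\sum_i|u_i|^2$.

Combine these bounds with (11), $h^2\log N\le1$ and $h^2\log(N/h)\le2h^2\log N+C/N$. We obtain
$$\mathbb E\big[1_{\mathcal G}\|Du\|_F^2\big]\le C(h^2\log N+1/N).\tag{13}$$

**Step 5: relative entropy.** We compute an entropy from a Jacobian and integrate its linear term by parts. This device is familiar from [Talagrand, 1996] and [Üstünel and Zakai, 2000].

Let $0\le\chi\le1$ be smooth, equal to 1 on $[-\frac13,\frac13]^2$ and supported in $[-\frac25,\frac25]^2$. Define $T:\Omega^N\to\Omega^N$ by
$$T_i(y)=X^{-1}\big(X(y_i)+\chi(y_i)u_i(y)\big),$$
and put $v=T-\mathrm{id}$. Then
$$Dv=\operatorname{diag}(DX(T_i))^{-1}\big[\operatorname{diag}(DX(y_i)-DX(T_i))+D(\chi u)\big].$$
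Its operator norm is at most $\frac12$, so $T$ is injective and $\|Dv\|_F^2\le N$. Applying (4) with $a=2|u_i|+h/N$ gives
$$\|Dv\|_F^2\le C\|Du\|_F^2+C(1+h\log N)^2\Big(h^2+\sum_i|u_i|^2\Big).$$
By (11), (13) and $\mathbb P(\mathcal G^c)\le CN^{-3}$, we conclude that $\mathbb E\|Dv\|_F^2\le C(h^2\log N+1/N)$.

Each $v_i$ vanishes when $y_i$ is near $\partial\Omega$, so $\mathbb E\operatorname{tr}Dv=0$. A matrix $J$ of operator norm at most $\frac12$ satisfies $|\log\det(\mathrm{Id}+J)-\operatorname{tr}J|\le\|J\|_F^2$. The relative entropy of $(T(y),e)$ with respect to $(y,e)$ is therefore
$$-\mathbb E\log\det(\mathrm{Id}+Dv)\le C(h^2\log N+1/N).$$

Inside $Q$, the points $X(T_i)$ are exactly the points $z_i+u_i$. By Pinsker's inequality and step 3, the law of $\mathcal M$ is within $C(h\sqrt{\log N}+N^{-1/2})$ of the law of $\{(z_i,e_i):z_i\in Q\}$. Redrawing the eyes leaves the latter law unchanged and cannot increase total variation. So the same bound holds for $\mathcal M'$, and the triangle inequality completes the proof. ∎

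### 6.6 Proof of theorem 4.1(b)

**Step 1: the test.** Let $\Lambda=N^{1/100}$ and $\psi(a)=\int_1^\Lambda e^{-q^2|a|^2}dq$ for $a\in\mathbb R^2$. This function is positive definite. Direct integration gives
$$\psi(a)\le C\min(\Lambda,|a|^{-1}),\qquad\|\psi\|_{L^1}\le C,\qquad|\xi|\,\hat\psi(\xi)\le C.$$
Also $\nabla\psi(a)=-m(|a|)\,a/|a|$, where $0\le m(t)\le C\min(\Lambda^2,t^{-2})$, and $m(t)\ge ct^{-2}$ for $1/\Lambda\le t\le\frac12$.

Now let $0\le\chi\le1$ be smooth, supported in $Q$ and equal to 1 on $[-\frac18,\frac18]^2$. Put
$$\Psi(a,a')=\chi(a)\psi(a-a')\chi(a'),\qquad \mathcal S(x)=\frac1N\sum_{i\ne j}e_ie_j\Psi(x_i,x_j).$$
The statistic $\mathcal S(x)$ is a function of $\mathcal M$. With redrawn eyes, it has conditional mean zero and conditional variance $2N^{-2}\sum_{i\ne j}\Psi(x_i,x_j)^2$. On $\mathcal G$ this variance is $O(\log N)$, by (6) and theorem 3.2. So the redrawn statistic is $O_P(\sqrt{\log N})$, and so is $\mathcal S(z)$.

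Since $h\log N\gg\sqrt{\log N}$, it suffices to prove that $\mathcal S(x)-\mathcal S(z)\ge ch\log N$ with probability tending to one.

**Step 2: linearization.** Write $\Psi(a,a')=(\phi(a),\phi(a'))_{\mathcal H}$ for a map $\phi$ into a Hilbert space $\mathcal H$. Differentiating the kernel gives $\|\phi\|_{C^2}\le C\Lambda^3$. Put $Z(x)=N^{-1/2}\sum_ie_i\phi(x_i)$ and $g=D\phi\circ X$. On $\mathcal G$,
$$Z(x)-Z(z)=N^{-1/2}\sum_ie_i\,g(y_i)u_i+O(\Lambda^3\kappa^2\sqrt N).$$

Define
$$(\mathcal Lg)(y)=g(y)H(y)-\int g(y')\frac\lambda t(\mathrm{Id}-nn^T)\,dy'.$$
On $L^1$, on $L^2$ and on bounded functions, $\mathcal L$ differs from right multiplication by $A$ by an operator of norm $O(h)$. It therefore has a bounded inverse on these spaces. Let $\tilde g=\mathcal L^{-1}g$ and $\tilde g_i=\tilde g(y_i)$. By (1) and (5),
$$\mathbb E\big[(e_i\tilde g_i-e_j\tilde g_j)H_{ij}\,\big|\,p_i\big]=e_i\,g(y_i).$$
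Since $|H_{ij}|\le C/r_{ij}$, the average $\langle1_{r_{ij}>\tau}(e_i\tilde g_i-e_j\tilde g_j)H_{ij}\rangle_j$ differs from $e_ig(y_i)$ by $O(\Lambda^3\tau)$ in root mean square.

Multiply (8) by $N^{-1/2}e_i\tilde g_i$ and sum over $i$. Using $H_{ij}=H_{ji}$ and $\Pi u=0$, we get
$$N^{-1/2}\sum_ie_i\,g(y_i)u_i=N^{-3/2}\sum_{i\ne j}e_i\,\tilde g_iB_{ij}n_{ij}+O_P(\Lambda^3N^{-1/6}).$$
Each summand on the right has conditional mean zero given $p_i$. Given $p_j$, its conditional mean is $e_j\theta(y_j)$, where
$$\theta(y')=-\int\lambda(r)\,\tilde g(y)\,n\,dy.$$
After subtracting these means, summands belonging to different unordered pairs are orthogonal. Hence
$$Z(x)-Z(z)=Y+O_P(\Lambda^3N^{-1/6}),\qquad Y=N^{-1/2}\sum_je_j\theta(y_j).$$

We have $\|Z(z)\|=O_P(\Lambda^3)$. The statistic $\mathcal S$ is $\|Z\|^2$ minus its diagonal part, and that part changes by $O(\Lambda\kappa)$ between $z$ and $x$. Convexity of the squared norm gives
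$$\mathcal S(x)-\mathcal S(z)\ge2\,(Z(z),Y)_{\mathcal H}-o_P(1).\tag{14}$$

**Step 3: the main term.** We have $(Z(z),Y)_{\mathcal H}=N^{-1}\sum_{i,j}e_ie_j\Gamma(y_i,y_j)$, where
$$\Gamma(y'',y')=-\int\lambda(r)\,(\mathcal L^{-1}g_{y''})(y)\,n\,dy,\qquad g_{y''}(y)=\partial_1\Psi(X(y),X(y'')).$$
Here $r$, $t$ and $n$ refer to the pair $(y,y')$. Since $\|g_{y''}\|_{L^1}\le C\log\Lambda$, we have $|\Gamma|\le Ch\log\Lambda$. Moreover, $\mathcal L^{-1}g_{y''}$ differs from $g_{y''}A^{-1}$ by $O(h\log\Lambda)$ in $L^1$. On the diagonal this gives
$$\Gamma(y',y')=\int\lambda(r)\,\chi(X(y))\chi(X(y'))\,m(t)\,n^TA(y)^{-1}n\,dy+O(h+h^2\log\Lambda).$$
The integrand is nonnegative, $n^TA^{-1}n\ge1$, and $\lambda(r)\ge h/5$ for $r\le h$. Restricting to $2/\Lambda\le r\le h$,
$$\mathbb E\,(Z(z),Y)_{\mathcal H}=\int\Gamma(y',y')\,dy'\ge ch\log(h\Lambda)-C(h+h^2\log\Lambda)\ge c'h\log N.$$
The last step uses $(\log N)^{-1/2}\le h\le h_0$.

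The operator with kernel $g_{y''}(y)$ is bounded on $L^2$ uniformly in $N$. Indeed, after the change of variables $X$, it consists of bounded multiplications and convolutions with $\psi$ and $\nabla\psi$, whose Fourier transforms are bounded. For fixed $y'$, the function $\Gamma(\cdot,y')$ is the image under this operator of $-(\mathcal L^{-1})^*(\lambda n)$, which has $L^2$ norm $O(h)$. Thus $\|\Gamma\|_{L^2}\le Ch$, and
$$\operatorname{Var}\,(Z(z),Y)_{\mathcal H}\le C\|\Gamma\|_{L^2}^2+C\sup|\Gamma|^2/N\le Ch^2.$$
Chebyshev's inequality and (14) complete the proof. ∎

### 6.7 Proof of theorem 4.2

The marked process $\Xi_N=\{(\sqrt N(y_i-y),e_i)\}$ converges in law to a unit Poisson process $\Xi$ with fair signs. For each eye $e$, let $\xi_{N,e}=\sqrt N\,u_i$, where $y_i$ is the retinal position of that eye nearest to $y$. By theorem 3.2 and lemma 6.3, with probability tending to one,
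$$\sqrt N\,u_j=\xi_{N,e_j}+o(1)\quad\text{for all $j$ with }|y_j-y|\le\kappa/2.\tag{15}$$

We first check that $\xi_N$ is tight. On $\mathcal G$, lemmas 6.1 and 6.2 give $\|u\|_2\le C(\|f\|_2+\varepsilon+\tau^2)$, so $N\|u\|_2^2$ is tight. Given the network, the probability that $y$ lies within $L/\sqrt N$ of some $y_i$ with $\sqrt N|u_i|>R$ is at most $\pi L^2N\|u\|_2^2/R^2$. Choosing first $L$ and then $R$ large proves tightness.

Let $(\Xi,\xi,y)$ be a subsequential limit in law of $(\Xi_N,\xi_N,y)$, and fix $a\in\mathbb R^2$. Replacing $y$ by $y+a/\sqrt N$ changes its law by $o(1)$ in total variation. It translates $\Xi_N$ by $-a$, and it changes $\xi_N$ by $o_P(1)$ because of (15). Hence $(\Xi-a,\xi,y)$ has the same law as $(\Xi,\xi,y)$.

Averaging over $a$ in large squares and using the ergodicity of the Poisson process, we get
$$\mathbb E[G_1(\Xi)G_2(\xi,y)]=\mathbb E\,G_1(\Xi)\;\mathbb E\,G_2(\xi,y)$$
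for all bounded measurable $G_1,G_2$. So $\Xi$ is independent of $(\xi,y)$.

By theorem 3.2, the neurons with $|y_j-y|>\kappa/2$ leave every bounded window of the rescaled map. By (15) and the differentiability of $X$, the limiting process is the image of $\Xi$ under
$$(a,e)\mapsto\Big(\frac{DX(y)\,a+\xi_e}{\sqrt{\det DX(y)}},\ e\Big).$$
Given $(\xi,y)$, this applies an area-preserving affine map to each of two independent Poisson processes of intensity $\frac12$. Their joint law is unchanged, so every subsequential limit has the stated law. ∎

## References

Arias-Castro, E., Javanmard, A., and Pelletier, B. (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.*, 21.

Bollobás, B. and Riordan, O. (2006). The critical probability for random Voronoi percolation in the plane is 1/2. *Probab. Theory Related Fields*, 136:417–468.

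Borg, I. and Groenen, P. (2005). *Modern Multidimensional Scaling: Theory and Applications*. Springer.

Chklovskii, D. and Koulakov, A. (1999). Ocular dominance patterns in mammalian visual cortex: a wire length minimization approach. arXiv:cond-mat/9906206.

de Leeuw, J. (1977). Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*. North-Holland.

Durbin, R. and Mitchison, G. (1990). A dimension reduction framework for understanding cortical maps. *Nature*, 343:644–647.

Galtier, M., Faugeras, O., and Bressloff, P. (2011). Hebbian learning of recurrent connections: a geometrical perspective. arXiv:1102.0166.

Goodhill, G., Finch, S., and Sejnowski, T. (1996). Optimizing cortical mappings. In *Advances in Neural Information Processing Systems 8*, pages 330–336.

Goodhill, G. and Willshaw, D. (1990). Application of the elastic net algorithm to the formation of ocular dominance stripes. *Network*, 1:41–59.

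Hubel, D. and Wiesel, T. (1977). Functional architecture of macaque monkey visual cortex. *Proc. Roy. Soc. B*, 198:1–59.

Kroshnin, A., Stepanov, E., and Trevisan, D. (2022). Infinite multidimensional scaling for metric measure spaces. *ESAIM: COCV*, 28:58.

Miller, K., Keller, J., and Stryker, M. (1989). Ocular dominance column development: analysis and simulation. *Science*, 245:605–615.

Murray, R. and Pickarski, A. (2024). On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433.

OpenAI (2026). Cardy's formula for critical Poisson–Voronoi percolation. Preprint, github.com/openai/math.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600.

Tassion, V. (2016). Crossing probabilities for Voronoi percolation. *Ann. Probab.*, 44:3385–3398.

Trosset, M. and Priebe, C. (2024). Continuous multidimensional scaling. arXiv:2402.04436.

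Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In *Proc. 33rd International Conference on Machine Learning*. Full version: arXiv:1507.03566.

Üstünel, A. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.
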